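# Shortening the global phase of the Levenberg–Marquardt method for square systems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, have a single zero and an $L$-Lipschitz Jacobian whose singular values are at least $\sigma$ on the initial level set. With an algebraic rule for its parameter, the Levenberg–Marquardt method reaches the region of fast local convergence in $O(\kappa)$ evaluations, where $\kappa=L\|F(x_0)\|/\sigma^2$. We show that this linear dependence is not optimal in any fixed dimension. A randomized algorithm needs only $O(\kappa^{1-2^{1-n}}\log^3\kappa)$ evaluations in expectation, with no bound on the norm of the Jacobian. If the Jacobian determinant varies by a bounded factor on the level set, a second algorithm needs $O(\sqrt\kappa\log\kappa)$. Every randomized algorithm needs $\Omega(\sqrt\kappa/\log^2\kappa)$, even when the determinant is constant there. Hence the optimal exponent is $1/2$ in the plane and, under the determinant condition, in every fixed dimension.

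**Keywords** Nonlinear systems · Levenberg–Marquardt method · Evaluation complexity · Randomized algorithms · Lower bounds

**Mathematics Subject Classification** 65H10 · 65Y20 · 90C30 · 68W20

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$ of class $\mathcal C^1$, with $n\ge2$, and a starting point $x_0$, we want to solve

$$F(x)=0 .$$

Let $J(x)$ be the Jacobian, let $s_1(x)\le\dots\le s_n(x)$ be its singular values, and set $\mathcal L=\{x:\|F(x)\|\le\|F(x_0)\|\}$. We assume throughout that, for known $L,\sigma>0$:

- **(A1)** $\|J(x)-J(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$.
- **(A2)** $s_1(x)\ge\sigma$ for all $x\in\mathcal L$.
- **(A3)** $F$ has at most one zero.

If the inequality in (A2) holds on all of $\mathbb R^n$, then (A3) follows from Hadamard's theorem [10]. An *evaluation* is the computation of $F$ and $J$ at one point. Once $\|F(x)\|\le\sigma^2/L$, the Levenberg–Marquardt (LM) method converges superlinearly. We call the work needed to reach this level the *global phase*, and measure it in terms of

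$$\kappa=L\|F(x_0)\|/\sigma^2 .$$

Karas, Santos and Svaiter [8] gave explicit values of the LM parameter, proportional to $L\|F(x)\|$, for which the full step is always acceptable. Their descent inequality bounds the global phase by $O(\kappa)$ evaluations. The same order is attained by Nesterov's modified Gauss–Newton method [9] and by damped Newton methods [11]. Yudin and Gasnikov [13] proved that Gauss–Newton-type methods cannot improve it, using one equation in a number of unknowns that grows with $\kappa$.

Fixed dimension has been exploited for the related task of finding $\varepsilon$-stationary points by Vavasis [12], Bubeck and Mikulincer [4], and Hollender and Zampetakis [7]. When a ball of radius $\|F(x_0)\|/\sigma$ is rescaled to unit size, $\kappa$ plays the role of $1/\varepsilon$. Among dimensions $n\ge2$, their bounds fall below $1/\varepsilon$ only in the plane. Moreover, the smoothness constant of $\|F\|^2$ depends on $\|J\|$, which (A1)–(A3) do not control.

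We prove three results.

1. Under (A1)–(A3), a randomized algorithm completes the global phase in $C^n\kappa^{1-2^{1-n}}\log^3\kappa$ expected evaluations, where $C$ is an absolute constant. The exponents for $n=2,3,4$ are $1/2$, $3/4$, $7/8$. Theorem 4.4 also has a version independent of $n$ for Jacobians with few small singular values.
2. If, in addition, $|\det J|$ lies on $\mathcal L$ between known bounds of ratio $D$, then $C_nD\sqrt\kappa\log\kappa$ expected evaluations suffice, where $C_n$ depends only on $n$ (Theorem 5.3).
3. Every randomized algorithm needs $\Omega(\sqrt\kappa/\log^2\kappa)$ evaluations, for each $n\ge2$ and even when $D=1$ (Theorem 6.2).

The first result uses the fact that the system is square. If the determinant is small on much of the remaining level set, that set has large volume, and random sampling finds a better point. Otherwise some singular values are large along a typical path. The corresponding unknowns can then be eliminated on a large ball, which leaves a problem of lower dimension.

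Several ingredients are classical. Sampling before descending is due to Aldous [1], and the elimination is a Lyapunov–Schmidt reduction. The walk in Sect. 5 is related to simplicial continuation [2] and to the Markov chain interpretation of upwind schemes [5]. The lower bound adapts the hidden tubes of [6, 12] and the unpredictable paths of [3], which were used for stationary points in [4].

Section 2 collects the auxiliary estimates. Section 3 states the first algorithm and Sect. 4 bounds its cost. Section 5 treats the determinant condition, Sect. 6 proves the lower bound, and Sect. 7 records what remains open.

## 2 Technical results

Replacing $F(x)$ by $L\sigma^{-2}F(\sigma x/L)$, we assume in Sects. 2–5 that $L=\sigma=1$, so that $\|F(x_0)\|=\kappa$. Balls $B(y,r)$ are closed, $\mathcal B=B(0,\kappa)$, and logarithms are in base 2. The letter $C$ denotes absolute constants, and $C_n$ denotes constants depending only on $n$. We set $s_0=0$ and $s_{n+1}=\infty$. By (A1),

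$$|s_i(x)-s_i(x')|\le\|x-x'\|,\qquad 1\le i\le n. \tag{1}$$

**Lemma 2.1** (Inverse map) *The map $F:\mathcal L\to\mathcal B$ is a bijection. Its inverse $G$ is $1$-Lipschitz. In the interior of $\mathcal B$ it is of class $\mathcal C^1$, with derivative $J(G(y))^{-1}$.*

*Proof* For $x\in\mathcal L$ and $y\in\mathcal B$, consider $\dot\xi=J(\xi)^{-1}(y-F(x))$ with $\xi(0)=x$. The right-hand side is locally Lipschitz where $J$ is invertible, and $F(\xi(t))=(1-t)F(x)+ty$. For $t\le1$ the solution thus stays in the closed set $\mathcal L$ and has speed at most $\|y-F(x)\|$. It therefore exists on $[0,1]$, which proves surjectivity.

For $y=0$ the curve ends at the unique zero. Read backwards, it solves an initial value problem that depends only on $F(x)$, which proves injectivity. The speed bound gives the Lipschitz constant, and the inverse function theorem gives the derivative. □

The basic step of our algorithms is the LM step of [8], aimed at a target $y$.

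**Lemma 2.2** (LM step) *Let $r=\|F(x)-y\|>0$ and $B(y,r)\subset\mathcal B$. Define*

$$\mu=\tfrac{2+\sqrt5}{4}\,r,\qquad x_+=x-\big(J(x)^TJ(x)+\mu I\big)^{-1}J(x)^T(F(x)-y),$$

*and $r_+=\|F(x_+)-y\|$. If $r\ge1$, then $r_+\le r-\frac15$. If $r\le1$, then $r_+\le\min\{0.72\,r,\ 1.03\,r^{3/2}\}$.*

*Proof* For this $\mu$, [8, Theorem 2.5 and Remark 2.6], applied to $F-y$, states that

$$r_+^2\le r^2+\langle F(x)-y,\ J(x)(x_+-x)\rangle .$$

Since $s_1(x)\ge1$, the inner product is at most $-r^2/(1+\mu)$. Hence $r_+\le r\sqrt{\mu/(1+\mu)}\le r-r/(2+2\mu)$. The claims follow from $\mu\le1.06\,r$. □

We write $\mathrm{LM}(x,y)$ for the result of repeating this step until $\|F-y\|\le1$. The lemma also shows that, after the global phase, a residual $\varepsilon\le1/4$ costs $O(\log\log(1/\varepsilon))$ further evaluations.

Next we eliminate the directions with large singular values. A *splitting* with center $x$, target $y$, index $j\in\{0,\dots,n\}$ and radius $\rho\ge1$ is defined whenever

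$$s_{j+1}(x)\ge8\rho\quad\text{and}\quad\|F(x')-y\|\le\tfrac34\rho^2\ \text{ for some }x'\in B(x,\rho/8). \tag{2}$$

Using the singular vectors of $J(x)$, write points as $(u,z)\in\mathbb R^j\times\mathbb R^{n-j}$ with origin $x$, and write $F-y=(f,g)$. Then $J(x)=\operatorname{diag}(\Sigma_0,\Sigma)$, where $\Sigma_0$ holds the $j$ smallest singular values. Empty blocks are omitted.

On $Q=\{\|u\|\le\rho,\ \|z\|\le\rho\}$ we have $\|J-J(x)\|\le2\rho$. Also $\|\Sigma^{-1}\|\le1/(8\rho)$. Thus, for $(u,z),(u,z')\in Q$,

$$\max\big\{\|f(u,z)-f(u,z')\|,\ \|g(u,z)-g(u,z')-\Sigma(z-z')\|\big\}\le2\rho\|z-z'\|\le\tfrac14\|\Sigma(z-z')\|. \tag{3}$$

**Lemma 2.3** (Elimination) *Consider a splitting and let $\|u\|\le\rho$.*

1. *There is a unique $z(u)$ with $\|z(u)\|\le\rho$ and $g(u,z(u))=0$.*
2. *With $\varphi(u)=f(u,z(u))$, we have $\|f(u,z)-\varphi(u)\|\le\frac13\|g(u,z)\|$ on $Q$.*
3. *A prescribed number $O(\log2\rho)$ of iterations $z\leftarrow z-\Sigma^{-1}g(u,z)$, started at $0$, gives $\hat z(u)$ with*

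$$\|\hat z(u)\|\le\tfrac34\rho,\qquad\|g(u,\hat z(u))\|\le\tfrac18,\qquad\|f(u,\hat z(u))-\varphi(u)\|\le\tfrac1{24}.$$

*Proof* The linearization error between $x$ and the point $x'$ in (2) is at most $\rho^2/128$. Therefore

$$\|\Sigma^{-1}g(0,0)\|\le\tfrac{3}{32}\rho+\tfrac18\rho+\tfrac1{1024}\rho\le\tfrac14\rho .$$

Since $\|g_u\|\le2\rho$ on $Q$, it follows that $\|\Sigma^{-1}g(u,0)\|\le\rho/2$. By (3), the iteration map is a $\frac14$-contraction on $\|z\|\le\rho$, and so it takes values in $\|z\|\le\frac34\rho$. This proves item 1.

Item 2 follows from (3) with $z'=z(u)$. Again by (3), the first iteration gives $\|g\|\le\rho^2$, and each later one divides $\|g\|$ by at least 4. This proves item 3. □

**Lemma 2.4** (Reduced Jacobian) *For $j\ge1$, the map $\varphi$ is of class $\mathcal C^1$ and $\|D\varphi\|\le s_j(x)+3\rho$. Let $\bar x=(u,z(u))$. Then $D\varphi(u)$ is invertible if and only if $J(\bar x)$ is, and*

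$$|\det D\varphi(u)|\le4^j\,s_1(\bar x)\cdots s_j(\bar x).$$

*Proof* The case $j=n$ is immediate. Otherwise put $\theta=s_{j+1}(x)$. The singular values of $g_z$ are at least $\frac34\theta\ge6\rho$, so $\|g_z^{-1}g_u\|$ and $\|f_zg_z^{-1}\|$ are at most $\frac13$. The implicit function theorem gives

$$D\varphi=S:=f_u-f_zg_z^{-1}g_u,\qquad\|S\|\le s_j(x)+3\rho\le\tfrac32\theta .$$

Furthermore,

$$\begin{pmatrix}S&0\\0&2g_z\end{pmatrix}=\begin{pmatrix}I&-f_zg_z^{-1}\\0&2I\end{pmatrix}J(\bar x)\begin{pmatrix}I&0\\-g_z^{-1}g_u&I\end{pmatrix}.$$

The outer factors are invertible, with norms at most $\frac73$ and $\frac43$. The $j$ smallest singular values of the left-hand side are those of $S$. Hence the $i$-th smallest singular value of $S$ is at most $4s_i(\bar x)$. □

With index one, the reduced equation can be solved by bisection.

**Lemma 2.5** (Valley search) *Let $1\le\rho\le s_2(x)/8$ and $B(y,22\rho^2)\subset\mathcal B$. There is a deterministic procedure $\mathrm{Try}(x,y,\rho)$ that uses $O(\log^22\rho)$ evaluations and either returns a point with $\|F-y\|\le1$ or reports failure. It does not fail if $\|G(y)-x\|\le\rho/8$.*

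*Proof* Suppose that $\|G(y)-x\|\le\rho/8$, so that $x'=G(y)$ can be used in (2). If $s_1(x)\ge8\rho$, apply Lemma 2.3 with index 0.

Otherwise use index 1. Then $\varphi$ has a zero in $[-\rho/8,\rho/8]$ and $|\varphi'|\le11\rho$, so $|\varphi|\le22\rho^2$ on $[-\rho,\rho]$. All points $(u,z(u))$ therefore lie in $\mathcal L$, and $\varphi$ is strictly monotone by Lemma 2.4.

At a trial value $u$, compute $(u,\hat z(u))$ and return this point if its residual is at most 1. If the residual is larger, then $|f|\ge\frac78$ there, so $f$ has the sign of $\varphi(u)$. Bisection on $[-\rho,\rho]$ thus succeeds by the time the bracket has length $1/(22\rho)$.

For an arbitrary input, run this procedure with the same budget and report failure if it finds no acceptable point. □

## 3 The algorithm

For $2\le j\le n$ put $\gamma_j=2^{1-j}$. A triple $(x,y,r)$ is *$j$-admissible* if

$$r\ge1,\qquad\|F(x)-y\|\le r,\qquad B(y,3r)\subset\mathcal B,\qquad s_{j+1}(x)\ge32r .$$

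---

**Algorithm 1.** $\mathrm{Solve}_j(x,y,r)$

Input: a $j$-admissible triple.

1. If $r\le2^{16}$, return $\mathrm{LM}(x,y)$.
2. Set $v=r^{\gamma_j}$, $N=\lceil r/v\rceil$, and $\lambda_i=\lceil v^{2^{i-1}}\rceil$ for $2\le i<j$.
3. Form the splitting with center $x$, target $y$, index $j$ and radius $4r$. Set $u_0=0$, and draw $u_1,\dots,u_N$ independently and uniformly from $\|u\|\le4r$. Replace $x$ by a point $(u_k,\hat z(u_k))$ with the smallest $\|f\|$, and set $p=f(x)$.
4. Draw $w$ uniformly from the ball of radius $r/32$ about $0$ in $\mathbb R^j$. Set $\ell=\max\{0,\lfloor\|p\|-r/16\rfloor\}$. For $0\le t\le\ell$, set
$$q(t)=w+(\ell-t)\,p/\|p\|,\qquad y(t)=y+(q(t),0),$$
with $q(0)=w$ if $\ell=0$.
5. Set $x\leftarrow\mathrm{Solve}_j(x,y(0),r/8)$ and $t\leftarrow0$.
6. While $t<\ell$, make the first applicable move below and then set $t\leftarrow t'$.
   - **Recursive move.** If $s_{i+1}(x)\ge64\lambda_i$ for some $2\le i<j$, set $t'=\min\{t+\lambda_i,\ell\}$ and $x\leftarrow\mathrm{Solve}_i(x,y(t'),2\lambda_i)$.
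   - **Unit move.** If $s_2(x)<256$, set $t'=t+1$ and $x\leftarrow\mathrm{LM}(x,y(t'))$.
   - **Valley move.** Set $\rho=\min\{s_2(x),\sqrt r\}/8$. Find an integer $t'\in(t,\ell]$ such that $\mathrm{Try}(x,y(t'),\rho)$ succeeds, and either $t'=\ell$ or $\mathrm{Try}(x,y(t'+1),\rho)$ fails. Replace $x$ by the point returned for $y(t')$.
7. Return $\mathrm{Solve}_j(x,y,r/8)$.

---

Step 3 ensures that the points better than the current one occupy little volume. Steps 4–6 follow a random segment through the image of that set. Steps 5 and 7 connect this segment to the current point and to the target.

**Proposition 3.1** *On a $j$-admissible input, Algorithm 1 is well defined, terminates, and returns a point with $\|F-y\|\le1$. A unit move costs $O(1)$ evaluations, and a valley move costs $O(\log^3r)$.*

*Proof* We use induction on $j$ and, for fixed $j$, on $\lceil\log r\rceil$. Step 1 is covered by Lemma 2.2, so let $r>2^{16}$.

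The splitting in Step 3 satisfies (2) with $x'=x$. Lemma 2.3 at $u_0=0$ gives $\|p\|\le\frac43r+\frac1{24}$. Hence

$$\ell\le2r,\qquad\|q(t)\|\le2r,\qquad B(y(t),r)\subset\mathcal B. \tag{4}$$

The residuals at the start of the calls in Steps 5 and 7 are at most $\frac r{16}+\frac r{32}+\frac98\le\frac r8$. Their starting points lie within $3r+1$ of the input point, by Lemma 2.1. Thus $s_{j+1}\ge4r$ there, by (1), and both calls are admissible.

Each move starts with $\|F(x)-y(t)\|\le1$ and restores this inequality at $t'$. Since $\lambda_i\le\lceil\sqrt r\rceil\le r/6$, recursive moves are admissible by (4). A unit move starts with residual at most 2.

In a valley move, $\rho\ge32$ and $22\rho^2\le r$, so Lemma 2.5 applies. The trial at $t+1$ succeeds because $\|G(y(t+1))-x\|\le2$. If the trial at $\ell$ fails, bisection over the integers finds $t'$ with $O(\log r)$ trials. □

## 4 General complexity analysis

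Fix a call of Algorithm 1 with $r>2^{16}$. For $q\in\mathbb R^j$ with $\|q\|\le2r$, define

$$\omega(q)=\frac1{s_1(\bar x)\cdots s_j(\bar x)},\qquad\bar x=G\big(y+(q,0)\big),$$

and let $\Omega=\int_0^\ell\omega(q(t))\,dt$. We first show that sampling makes $\Omega$ small.

**Proposition 4.1** $\ \mathbb E\,\Omega\le2\cdot512^j\,v$.

*Proof* For $\|q\|\le2r$, the point $G(y+(q,0))$ lies within $3r$ of the center of the splitting and satisfies $g=0$. It therefore equals $(u,z(u))$ for some $u=\psi(q)$, and $\varphi(\psi(q))=q$. The map $\psi$ is injective and of class $\mathcal C^1$. By Lemma 2.4, $|\det D\psi|\ge4^{-j}\omega$.

Let

$$E=\Big\{u:\ \|u\|\le4r,\ \ \|\varphi(u)\|<\min_{1\le k\le N}\|\varphi(u_k)\|\Big\}.$$

By symmetry, one more independent sample would fall in $E$ with probability at most $1/(N+1)$. So $\mathbb E\operatorname{vol}E\le V_j(4r)^j/(N+1)$, where $V_j$ is the volume of the unit ball of $\mathbb R^j$.

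If $\ell=0$, then $\Omega=0$. Otherwise every $q(t)$ lies in the ball $K=\{q:\|q\|\le\|p\|-r/32\}$. Since $\|\varphi(u_k)\|\ge\|p\|-\frac1{24}$ for all $k$, we have $\psi(K)\subset E$. Hence $\int_K\omega\le4^j\operatorname{vol}E$.

Given the samples, $q(t)$ is uniform on a ball of radius $r/32$ contained in $K$. Therefore

$$\mathbb E\,\Omega\le2r\,\frac{4^j\,\mathbb E\operatorname{vol}E}{V_j(r/32)^j}\le\frac{2\cdot512^j\,r}{N+1}\le2\cdot512^j\,v.\qquad\square$$

The quantity $\Omega$ controls the number of nonrecursive moves.

**Proposition 4.2** *Step 6 makes at most $1+256\sqrt r+C^jrv^{-2}\Omega$ unit and valley moves.*

*Proof* Put $\xi(t)=G(y(t))$, so that $\|\dot\xi\|\le1/s_1(\xi)\le1$. Consider a unit or valley move from $t$ to $t'$ that starts at $x$. Then $\|\xi(t)-x\|\le1$. No recursive move applies, so

$$s_3(x)\cdots s_j(x)\le\prod_{i=2}^{j-1}128\,v^{2^{i-1}}\le128^j\,v^{2^{j-1}-2}=128^j\,rv^{-2}. \tag{5}$$

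In a unit move, $\xi$ stays within distance 2 of $x$ on $[t,t+1]$. Thus $s_i(\xi)\le3s_i(x)$ there. Since $s_1(x)s_2(x)\le2^{16}$,

$$\int_t^{t+1}\omega(q(s))\,ds\ge\frac{3^{-j}2^{-16}}{s_3(x)\cdots s_j(x)}. \tag{6}$$

At most one valley move has $t'=\ell$. In every other one, the failed trial shows that $\|\xi(t'+1)-x\|>\rho/8$. Consequently $t'-t>\rho/8-2\ge\rho/16$. In particular, at most $256\sqrt r$ of these moves have $\rho=\sqrt r/8$.

In the remaining valley moves, $\rho=s_2(x)/8$. Let $t^*\in(t,t'+1)$ be the first time at which $\|\xi-x\|=\rho/8$. Then

$$\int_t^{t^*}\frac{ds}{s_1(\xi(s))}\ge\frac\rho8-1\ge\frac{s_2(x)}{128}.$$

On $[t,t^*]$, inequality (1) gives $s_i(\xi)\le2s_i(x)$ for all $i\ge2$. Hence

$$\int_t^{t'+1}\omega(q(s))\,ds\ge\frac{2^{-j-6}}{s_3(x)\cdots s_j(x)}. \tag{7}$$

By (5), each integral in (6) and (7) is at least $C^{-j}v^2/r$. The intervals of integration lie in $[0,\ell]$. They cover almost every point at most twice, since each move advances $t$ by a positive integer. The bound follows. □

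**Proposition 4.3** *On a $j$-admissible input, the expected number of evaluations of Algorithm 1 is at most $C^jr^{1-\gamma_j}\log^3(2r)$.*

*Proof* Let $T_j(r)$ be the supremum of the expected cost over admissible inputs with radius $r$. Suppose that $T_i(r)\le Mr^{1-\gamma_i}\log^3(2r)$ for $2\le i<j$ and all $r\ge1$, with $M=0$ if $j=2$. Let $r>2^{16}$.

Since $\lambda_i^{\gamma_i}\ge v$, the expected cost of a recursive move, conditioned on the past, is at most $2M(\lambda_i/v)\log^3(2r)$. On every run, the numbers $\lambda_i$ used in these moves sum to at most $\ell+\lceil\sqrt r\rceil\le3r$. Recursive moves therefore cost at most $6M(r/v)\log^3(2r)$ in expectation.

Step 3 costs $O((r/v)\log r)$. By Propositions 3.1, 4.1 and 4.2, and because $\sqrt r\le r/v$, the other moves cost at most $C^j(r/v)\log^3(2r)$ in expectation. Altogether,

$$T_j(r)\le2\,T_j(r/8)+(C^j+6M)\,r^{1-\gamma_j}\log^3(2r).$$

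For $r\le2^{16}$, the cost is bounded by an absolute constant. Since $2\cdot8^{-(1-\gamma_j)}\le2^{-1/2}$, the recurrence gives

$$T_j(r)\le4(C^j+6M)\,r^{1-\gamma_j}\log^3(2r).$$

Induction on $j$ shows that these constants grow at most exponentially. □

We can now state the main result in the original scaling.

**Theorem 4.4** *Assume (A1)–(A3) and $\kappa\ge2$. There is a randomized algorithm that finds $x$ with $\|F(x)\|\le\sigma^2/L$ in an expected number of evaluations at most*

$$C^n\,\kappa^{1-2^{1-n}}\log^3\kappa .$$

*More generally, suppose that $j\in\{2,\dots,n\}$ and $\tau\in[\sigma,\infty]$ are given with $s_{j+1}\ge\tau$ on $\mathcal L$. Then the expected number of evaluations can be bounded, independently of $n$, by*

$$C^j\,\kappa\,\min\{\kappa,\tau/\sigma\}^{-2^{1-j}}\log^3\kappa .$$

*Proof* The first claim is the case $j=n$, $\tau=\infty$ of the second. Normalize $L=\sigma=1$ and start from $x=x_0$. While $R=\|F(x)\|>1$, set

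$$r=\min\{R,\ (\kappa-R)/2,\ \tau/32\}.$$

If $r<2$, make one LM step with target $0$. Otherwise replace $x$ by $\mathrm{Solve}_j(x,y,r)$, where $y=(1-r/R)F(x)$. This input is admissible because $\|y\|+3r=R+2r\le\kappa$.

Put $\bar r=\max\{r,1\}$. Each pass lowers $R$ by at least $\bar r/10$, and its conditional expected cost is at most $C^j\bar r^{1-\gamma_j}\log^3\kappa$.

The passes with $r=\tau/32$ contribute at most $C\kappa\tau^{-\gamma_j}$ to $\sum\bar r^{1-\gamma_j}$. Among the other passes, those with $2^k\le\bar r<2^{k+1}$ have $R$ in one of two intervals of length $O(2^k)$. There are thus $O(1)$ of them for each $k\le\log\kappa$, and together they contribute at most $C\kappa^{1-\gamma_j}$. □

## 5 A square-root bound under a determinant condition

In this section we also assume that, for known $\Delta>0$ and $D\ge1$:

- **(A4)** $\Delta\le|\det J(x)|\le D\Delta$ for all $x\in\mathcal L$.

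This holds with $D=1$ for volume-preserving maps and for the Rosenbrock-type residuals $F_1=1-x_1$, $F_{i+1}=10(x_{i+1}-x_i^2)$.

Instead of following one path, we now transport a probability distribution by a walk on a lattice whose mesh has order $\sqrt r$. Fix $r\ge1$ and $y$ with $B(y,90r)\subset\mathcal B$. Put $\rho=2\sqrt r$ and $h=\rho/(8\sqrt n)$. For $a\in h\mathbb Z^n$, let

$$\theta_a(x)=\prod_{i=1}^n\beta\Big(\frac{x_i-a_i}{h}\Big),$$

where $\beta(s)=\cos^2(\pi s/2)$ on $[-1,1]$ and $\beta=0$ elsewhere. These functions form a $\mathcal C^1$ partition of unity, and $\operatorname{supp}\theta_a\subset B(a,\rho/8)$. Call the node $a$ *active* if

$$S_a=\{x\in\operatorname{supp}\theta_a:\ \|F(x)-y\|\le3r\}$$

is nonempty. By Lemma 2.1, there are finitely many active nodes.

**Lemma 5.1** *For each active node there is a set $P_a\supset S_a$ from which a uniform point can be drawn with $O(\log2r)$ evaluations. Moreover, $\sum_a\operatorname{vol}P_a\le C_nr^n/\Delta$.*

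*Proof* Let $j$ be the number of singular values of $J(a)$ below $8\rho$. Since $3r=\frac34\rho^2$, the splitting with center $a$, target $y$, index $j$ and radius $\rho$ is defined. Set

$$P_a=\big\{(u,\ \hat z(u)+\Sigma^{-1}\zeta):\ \|u\|\le\rho,\ \|\zeta\|\le5r\big\}.$$

Independent uniform choices of $u$ and $\zeta$ give a uniform point of $P_a$. We have $P_a\subset Q$ because $\|\Sigma^{-1}\zeta\|\le5\rho/32$. If $(u,z)\in S_a$, then (3) gives

$$\|\Sigma(z-\hat z(u))\|\le\tfrac43\big(3r+\tfrac18\big)\le5r ,$$

so $S_a\subset P_a$.

On $P_a$, inequality (3) gives $\|g\|\le7r$. On $Q$ we have $\|Df\|\le10\rho$, and every point of $Q$ is within $2\rho$ of a point of $S_a$. Hence $\|f\|\le3r+20\rho^2=83r$. Thus

$$P_a\subset G(B(y,90r))\cap B(a,2\rho).$$

The balls $B(a,2\rho)$ overlap at most $C_n$ times, and $\operatorname{vol}G(B(y,90r))\le C_nr^n/\Delta$ by (A4). □

Let $\|y'-y\|\le r$ and $r\le r'\le2r$. Put $y_t=y+t(y'-y)$ and $r_t=r+t(r'-r)$. Let $p_t$ be the uniform probability density on $B(y_t,r_t)$, and define

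$$U(q)=\int_0^1p_t(q)\Big(y'-y+(r'-r)\frac{q-y_t}{r_t}\Big)dt .$$

This field vanishes outside $B(y,3r)$, and $\|U\|\le C_nr^{1-n}$. Differentiating $\int\psi\,p_t$ in $t$ shows that

$$\int\langle\nabla\psi,U\rangle=\int\psi\,(p_1-p_0) \tag{8}$$

for every $\psi$ of class $\mathcal C^1$ near $B(y,3r)$. Define

$$W(x)=|\det J(x)|\,J(x)^{-1}U(F(x)),\qquad m(x)=|\det J(x)|\,p_1(F(x)),$$

both taken to be zero when $\|F(x)-y\|>3r$, and

$$k_{ab}=\max\{0,\ \langle\theta_a\nabla\theta_b-\theta_b\nabla\theta_a,\ W\rangle\}.$$

One evaluation at $x$ determines all these quantities at $x$. The function $k_{ab}$ vanishes outside $S_a\cap S_b$, and $\theta_am$ vanishes outside $S_a$. By (A2) and (A4), we can fix $\Theta=C_nD\Delta r^{1/2-n}$ such that $\theta_am+\sum_bk_{ab}\le\Theta$ everywhere.

---

**Algorithm 2.**

Input: a random point $X$ such that $F(X)$ is uniform on $B(y,r)$.

1. Choose the node $a$ with probability $\theta_a(X)$.
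2. Draw $x$ uniformly from $P_a$.
3. With probability $\theta_a(x)m(x)/\Theta$, return $x$. For each $b\ne a$, with probability $k_{ab}(x)/\Theta$, set $a\leftarrow b$. With the remaining probability, keep $a$.
4. Go to Step 2.

---

**Proposition 5.2** *Algorithm 2 uses at most $C_nD\sqrt r\log(2r)$ evaluations in expectation. For its output $X'$, the vector $F(X')$ is uniform on $B(y',r')$.*

*Proof* Only active nodes are visited. For these, put

$$Z_a=\Theta\operatorname{vol}P_a,\qquad K_{ab}=\int k_{ab},\qquad A_a=\int\theta_am,\qquad\alpha_a=\mathbb E\,\theta_a(X).$$

Using $\sum_b\theta_b=1$, the change of variables $q=F(x)$, and (8), we obtain

$$\sum_b(K_{ab}-K_{ba})=-\int\langle\nabla\theta_a,W\rangle\,dx=-\int\langle\nabla(\theta_a\circ G),U\rangle\,dq=\alpha_a-A_a. \tag{9}$$

The nodes form a killed Markov chain with initial law $\alpha$ and transition matrix $\Pi$, where

$$\Pi_{ab}=\frac{K_{ab}}{Z_a}\quad(b\ne a),\qquad\Pi_{aa}=1-\frac{A_a+\sum_bK_{ab}}{Z_a}.$$

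Equation (9) says that $Z=\alpha+Z\Pi$, as row vectors. Iterating gives $\nu:=\sum_{k\ge0}\alpha\Pi^k\le Z$ entrywise. Here $\nu_a$ is the expected number of draws made at $a$. By Lemma 5.1, the expected total number of draws is at most $\sum_aZ_a\le C_nD\sqrt r$.

In particular, the algorithm stops almost surely. Its output has density $\sum_a(\nu_a/Z_a)\theta_am\le m$. Both sides integrate to 1, so this density is $m$, and $F(X')$ has density $p_1$. □

**Theorem 5.3** *Assume (A1)–(A4) and $\kappa\ge2$. There is a randomized algorithm that finds $x$ with $\|F(x)\|\le\sigma^2/L$ in an expected number of evaluations at most $C_nD\sqrt\kappa\log\kappa$.*

*Proof* If $\kappa\le90$, use Lemma 2.2. Otherwise set $d_0=90$ and

$$r_k=d_k/90,\qquad y_k=(1-d_k/\kappa)F(x_0),\qquad d_{k+1}=\min\{d_k+r_k,\ \kappa\}.$$

Then $B(y_k,90r_k)\subset\mathcal B$, and consecutive balls $B(y_k,r_k)$ meet the requirements of Algorithm 2. Apply it repeatedly until $d_k=\kappa$. The radii grow geometrically, except at the last stage, so the expected cost is at most $C_nD\sqrt\kappa\log\kappa$. The final point has residual at most $\kappa/90$.

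To start the first stage, draw $Y$ uniformly from $B(y_0,1)$. We need only a node with probabilities $\theta_a(G(Y))$. Compute $\mathrm{LM}(x_0,y_0)$, and then make LM steps with target $Y$. These approximate $G(Y)$ with the known error bound $\delta=\|F(x)-Y\|$, which decreases geometrically after $O(1)$ steps.

Compare one uniform number in $[0,1]$ with the partial sums of $\theta_a(G(Y))$ over the at most $C_n$ possible nodes. At accuracy $\delta$, the comparison is undecided with probability at most $C_n\delta$. Refining until it is decided draws the node exactly, at expected cost at most $C_n$.

Finally, restart from the point obtained. The assumptions hold on its smaller level set, and the costs of successive rounds decrease geometrically. □

## 6 A lower bound

We now drop the normalization $L=\sigma=1$. Let $T=2^m$ with $m\ge2$. Fix a smooth function $b$ with $b=0$ on $(-\infty,0]$, $b=\frac12$ on $[1,\infty)$, and $0\le b'\le1$. For independent variables $\xi_{k,i}$, uniform on $[-1,1]$, set

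$$H(t)=\frac1m\sum_{k=0}^{m-1}\sum_{i\ge0}\xi_{k,i}\,2^k\,b(2^{-k}t-i).$$

Then $H(0)=0$, $|H'|\le1$ and $|H''|\le C$. For $d\ge0$ put

$$\eta(d)=\min\Big\{1,\ \frac{32m}{\min\{d,2T\}}\Big\},\qquad\text{with }\eta(0)=1 .$$

**Lemma 6.1** *Let $t\ge t_0\ge0$ and $z\in\mathbb R$. Conditioned on all $\xi_{k,i}$ with $i2^k<t_0$, the probability that $|z-H(t)|<4$ is at most $\eta(t-t_0)$.*

*Proof* We may assume $t-t_0\ge2$. Take the largest $k\le m-1$ with $2^{k+1}\le t-t_0$. Then $2^k\ge\frac14\min\{t-t_0,2T\}$, and $[t_0,t]$ contains an interval $[i2^k,(i+1)2^k]$. The variable $\xi_{k,i}$ is not among those conditioned on. It contributes to $H(t)$ an independent term that is uniform on an interval of length $2^k/m$. So the probability is at most $8m/2^k$. □

**Theorem 6.2** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $n\ge2$ and $\kappa\ge\kappa_0$. There is a random system satisfying (A1)–(A4), with nonrandom $x_0,L,\sigma,\Delta$, with $D=1$ and with $L\|F(x_0)\|/\sigma^2=\kappa$, for which the following holds. If a randomized algorithm, with probability at least $\frac12$, evaluates a point with $\|F(x)\|\le\frac12\|F(x_0)\|$ among its first $N$ evaluations, then*

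$$N\ge c\,\sqrt\kappa/\log^2\kappa .$$

*Proof* First let $n=2$. Fix a smooth curve $\Gamma:\mathbb R\to\mathbb R^2$ such that:

- $\Gamma(s)=(0,s)$ for $|s|\le2$;
- $\Gamma(s)=(5,0)$ for $|s|\ge4$;
- $|\Gamma_2(s)|\ge2$ or $\Gamma_1(s)=5$ whenever $2\le|s|\le4$.

Fix a smooth nondecreasing $\chi:\mathbb R\to[-3,3]$ that is the identity on $[-2,2]$ and has zero derivative outside $[-4,4]$. Take $x_0=0$ and

$$F(t,z)=\Gamma(z-H(t))+\big(\chi(t/T-1),\ 0\big).$$

Then $\|F(x_0)\|=1$, and (A1) holds with an absolute constant $L_0$.

If $|z-H(t)|\ge2$, then $\|F\|\ge2$. It follows that $F(t,z)=(t/T-1,\ z-H(t))$ near $\mathcal L$. So the zero is unique, and on $\mathcal L$ we have $\det J=1/T$ and $\|J^{-1}\|\le2T$.

Let $T$ be the largest power of 2 with $4L_0T^2\le\kappa$. Take $\sigma=1/(2T)$, $\Delta=1/T$ and $L=\kappa/(4T^2)$. For $n>2$, append the equations $x_3=\dots=x_n=0$; the argument below is unchanged.

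Call an evaluation at $(t,z)$ a *hit* if $|z-H(t)|<4$, and a *miss* otherwise. The answer to a miss does not depend on $H$. A successful run contains a hit with $t\ge T/2$.

Let $t_1,\dots,t_N$ be the first coordinates of the evaluated points. For each integer $t_0\in[1,T/2]$, put

$$\Phi(t_0)=\sum_{1\le l\le N:\ t_l\ge t_0}\eta(t_l-t_0).$$

Consider an auxiliary run with the same random choices of the algorithm, in which evaluations with $t<t_0$ are answered truthfully and all others are answered as misses. It depends on the system only through the $\xi_{k,i}$ with $i2^k<t_0$. Take its evaluations with $t\ge t_0$, in order, for as long as their weights $\eta(t-t_0)$ sum to at most $\frac14$. By Lemma 6.1, the probability that one of them is a hit is at most $\frac14$.

If none is a hit, the two runs evaluate the same points up to and including the first one at which the sum exceeds $\frac14$, or to the end if there is no such point. In that case a successful run has $\Phi(t_0)>\frac14$. Hence $\mathbb P(\Phi(t_0)>\frac14)\ge\frac14$, and so $\mathbb E\,\Phi(t_0)\ge\frac1{16}$.

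On the other hand, each evaluation contributes at most $Cm^2$ to $\sum_{t_0}\Phi(t_0)$. Therefore $T/32\le CNm^2$, which proves the claim. □

By Markov's inequality, the same order bounds the expected cost of the global phase from below.

## 7 Final remarks

Under (A1)–(A3), the linear dependence on $\kappa$ given by the algebraic rule of [8] can be lowered by a power of $\kappa$ in every fixed dimension. Theorems 4.4, 5.3 and 6.2 determine the randomized complexity of the global phase as $\sqrt\kappa$, up to logarithmic factors, in two cases: for $n=2$, and for every fixed $n\ge2$ when (A4) holds with bounded $D$.

For $n\ge3$ without (A4), we have not determined the optimal exponent. We have shown only that it lies in $[\frac12,\ 1-2^{1-n}]$. We also do not know whether randomization or (A3) can be removed from the upper bounds. All bounds count evaluations in exact arithmetic. Their constants are large, and we make no claim about practical performance.
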